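# GemNet's Spherical Networks Need Growing Depth: Tight Bounds for Fixed Many-Body Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

The universality theorem behind GemNet states that spherical networks represent every invariant polynomial of degree $D$ with $2D$ layers, whatever the number $n$ of atoms. We show that this fails even for reflection-invariant polynomials, and we determine the depth that is needed instead. There is a fixed seven-body polynomial that a tensor field network computes exactly with six layers, but for which spherical networks need
$$\Theta\big(\min\{n,\sqrt{n\log(n/\varepsilon)}\}\big)$$
layers to reach absolute error $\varepsilon\le 1$ on all clouds of $n$ distinct atoms in the unit ball. The lower bound allows any width, any angular bandwidth, and weights that depend on $n$. The upper bound holds for every continuous reflection-invariant interaction of fixed body order. We also find where bounded depth stops being universal: three layers approximate all such four-body interactions, while approximating all five-body interactions takes $n+O(1)$ layers. The lower bounds let atoms come arbitrarily close; a version for polynomial filters of bounded degree holds on separated clouds. Our results concern the model of the universality theorem, whose layers and readout are linear in the features, and not the trained GemNet architecture.

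## 1 Introduction

A molecular model is usually meant to describe one interaction law in systems of many sizes. The useful form of a universality theorem is therefore one in which the depth of the network depends on the law and not on the system. Dym and Maron [2] proved such a theorem for tensor field networks (TFNs) [3]. Gasteiger, Becker and Günnemann [1, Theorem 2] stated the same guarantee for a cheaper model, the *spherical network*, whose features are functions on $S^2$ that are multiplied pointwise by filters. GemNet was derived by discretizing this model.

The argument in [1, App. A] absorbs the coefficient $C^{(l_o,0)}_{(l_f,0),(l_i,0)}$ into the weights. This coefficient is zero when $l_f+l_i+l_o$ is odd, so some couplings are lost. One consequence is known: pointwise products on the sphere cannot detect chirality [5]. Molecular energies are reflection invariant, however, and one might expect the guarantee to survive for them.

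In this work we show that it does not. A spherical network sums over walks through the molecule. For each direction it sees the heights of the visited atoms along that direction, and the lengths of the steps. A walk that never revisits an atom measures too few distances to describe a general many-body interaction. A walk can be forced to revisit a position, but it then counts the atoms at that position twice. To correct the count, the network must approximate $1/m$ for $m=1,\dots,n$ by a polynomial whose degree is at most its depth. We prove that this cost is unavoidable and that, up to a constant factor, it is the only one. Our contributions are:

- **A lower bound for a fixed interaction.** A single reflection-invariant seven-body polynomial needs depth at least $n$ for exact representation, and depth $\Omega(\min\{n,\sqrt{n\log(n/\varepsilon)}\})$ for uniform absolute error $\varepsilon\le1$ in the unit ball.
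- **A matching construction.** This order of depth achieves error $\varepsilon$ for every continuous reflection-invariant interaction of fixed body order.
- **A sharp threshold.** A depth independent of $n$ approximates all reflection-invariant $N$-body interactions if and only if $N\le4$.

## 2 Related work

**Universality.** Dym and Maron [2] represent polynomials of degree $D$ by TFNs with $2D$ layers. Hordan et al. [9] show that the degree needed to separate all $n$-point clouds is of order $n^2$. Duval et al. [10] point out that the theorem of [1] does not transfer to the discretized model. Li et al. [11] prove that GemNet with injective updates separates all clouds on the complete graph, and Dym et al. [12] obtain completeness with scalar and vector features. These completeness results use nonlinear updates or readouts, so they do not decide the statement of [1].

**Products on the sphere.** Pointwise multiplication of spherical signals is the Gaunt tensor product [4]. Xie et al. [5] identify its missing antisymmetric couplings and its failure on chiral inputs. Vector-valued and spin-weighted signals restore these couplings [6, 7, 8]. Our obstruction applies to reflection-invariant targets, and at every depth below the number of atoms.

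**Lower bounds for geometric networks.** Earlier limitations come from pairs of clouds that a model cannot distinguish, because it sees only distances [13] or has limited range or tensor order [9, 14]. We use the complete graph and unlimited bandwidth. To our knowledge, no growing depth lower bound for a fixed reflection-invariant polynomial was known for this model.

**Proof techniques.** Expanding message passing over walks and trees follows the homomorphism viewpoint of [15]. Reducing a symmetric problem to a polynomial in counts is the polynomial method [16]. The rate $\sqrt{n\log(1/\varepsilon)}$ is that of approximating the OR function [17], and we use the same growth inequality [18] and a polynomial version of the same construction [17, 19]. Counting derivatives against parameters goes back to Hilbert's remarks on his thirteenth problem. The triple product of angular momenta in App. E is familiar from the quantum tetrahedron [20].

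## 3 Spherical networks as sums over walks

**Preliminaries.** A cloud is $X=(x_1,\dots,x_n)\in\mathbb R^{3\times n}$, and $x_{ba}=x_b-x_a$. As in [2], the graph is complete and all input features equal $1$. Let $\Omega_n$ be the set of clouds of $n$ distinct atoms in the closed unit ball. Integrals over $S^2$ use the uniform probability measure.

An *$N$-body interaction*, $N\ge2$, is a continuous function $p:(\mathbb R^3)^{N-1}\to\mathbb R$ that is invariant under the simultaneous action of $\mathrm O(3)$. For every $n$ it defines the target
$$f^p_a(X)=\sum_{b_1,\dots,b_{N-1}=1}^n p(x_{b_1a},\dots,x_{b_{N-1}a}).\tag{1}$$
We give the space of interactions the topology of uniform convergence on compact sets. Polynomial interactions are dense. They are the polynomials in the squared distances between the $N$ points.

**Spherical networks.** Starting from $H_a\equiv1$, each layer computes
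$$\tilde H_a(r)=\theta H_a(r)+\sum_{b\ne a}F(x_{ba},r)H_b(r),\qquad r\in S^2.\tag{2}$$
We allow every filter $F(x,r)=\varphi(|x|,\hat x\cdot r)$, where $\hat x=x/|x|$ and $\varphi$ is continuous on $[0,\infty)\times[-1,1]$. A term $b=a$ would be absorbed by $\theta$. The class $\mathcal S_L$ consists of all finite linear combinations of outputs $\int H_a(r)\,dr$ of $L$-layer stacks.

By the addition theorem, the filters of [1, Eq. (3)] are sums of terms $R^{(l)}(|x|)P_l(\hat x\cdot r)$, with polynomials $R^{(l)}$ and Legendre polynomials $P_l$. Hence their class $\mathcal F^{\rm sphere}_{K,D}$ lies in $\mathcal S_{2D}$ for every width $K$. We call a filter *polynomial* if it is a polynomial in $|x|^2$ and $x\cdot r$. Polynomial filters have the form used in [1].

For a class $\mathcal F$ we write
$$\operatorname{err}_n(p,\mathcal F)=\inf_{g\in\mathcal F}\ \sup_{X\in\Omega_n}\ \max_a|f^p_a(X)-g_a(X)|.$$
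The network is chosen separately for each $n$, and its weights are unrestricted.

**Walks and trees.** Let $T$ be a rooted tree with a filter $F_e$ on each edge $e=(v,w)$, directed away from the root. Let $\kappa$ assign point indices to its vertices, with different indices at adjacent vertices. Put
$$\Phi_{T,\kappa}(X)=\int_{S^2}\prod_{e=(v,w)}F_e(x_{\kappa(w)}-x_{\kappa(v)},r)\,dr.\tag{3}$$
The number of *visits* to index $i$ is the number of non-root vertices that $\kappa$ sends to $i$. The *term* of $T$ at atom $a$ is the sum of (3) over all $\kappa$ that send the root to $a$.

Expanding (2) shows that $\mathcal S_L$ is the span of the terms of paths with at most $L$ edges, rooted at one end. Linear channel mixing does not enlarge this span. We write $\mathcal T_L\supseteq\mathcal S_L$ for the span of the terms of all rooted trees with at most $L$ edges.

**Tensor field networks.** A TFN represents (1) exactly with $N-1$ layers whenever $p$ is a polynomial. To see this, write $p$ as a polynomial in the steps $x_{b_1a},x_{b_2b_1},\dots$. Expand it in products of solid harmonics and even radial powers, one factor per step, and average the coefficients over rotations. Each summand is then an invariant linear functional of a tensor product of $N-1$ filters. The layers of [2] compute this product, and their pooling supplies the functional.

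## 4 The depth required by a fixed interaction

**Lower bound.** Our first result applies to all seven-body interactions outside a nowhere dense subspace. The theorems are proved in the appendix.

**Theorem 1.** *There is a proper closed linear subspace $\mathcal N$ of the seven-body interactions with the following property. For every $p\notin\mathcal N$ there are $c,C>0$ such that*

1. *$\operatorname{err}_n(p,\mathcal S_L)>0$ whenever $n>\max\{L,6\}$;*
2. *for $6\le L\le n/20$,*
$$\operatorname{err}_n(p,\mathcal S_L)\ \ge\ c\,n^6L^{-10}e^{-CL^2/n}.$$

*With $x_0=0$ and $d_{ij}=|x_i-x_j|^2$, some monomial in the $d_{ij}$ lies outside $\mathcal N$, and so does*
$$p_*(x_1,\dots,x_6)=\prod_{0\le i<j\le6}d_{ij}\exp(-e^{-d_{ij}}).$$

The target has size $O(n^6)$. At any fixed depth, the error therefore remains a fixed fraction of this size as $n\to\infty$.

The proof places the atoms in seven tight clusters. The output becomes a polynomial of degree at most $L$ in the cluster sizes. One of its coefficients involves only walks that use at most eight of the 21 distances between clusters. With six heights, such walks have 14 parameters, whereas the shapes of seven points have 15. This coefficient must therefore be wrong by a definite amount, and a polynomial of low degree cannot hide that error at the integer points.

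**Upper bound.** Conversely, an approximate correction of the multiplicities is all that a spherical network needs.

**Theorem 2.** *For every $N$-body interaction $p$ there is $C>0$ such that, for all $n\ge2$ and $0<\varepsilon\le1$,*

1. *$\operatorname{err}_n(p,\mathcal S_L)=0$ for $L\ge n+N^2$;*
2. *$\operatorname{err}_n(p,\mathcal S_L)<\varepsilon$ for $L\ge C\sqrt{n\log(n/\varepsilon)}$.*

*Both statements hold with polynomial filters.*

**Corollary 1.** *Let $p\notin\mathcal N$. For all sufficiently large $n$ and all $0<\varepsilon\le1$, the least $L$ with $\operatorname{err}_n(p,\mathcal S_L)<\varepsilon$ is*
$$\Theta\big(\min\{n,\sqrt{n\log(n/\varepsilon)}\}\big),$$
*with constants that depend only on $p$.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound we may assume $6\le L\le n/20$, since the classes increase with $L$. Put $t=L^2/n$. Theorem 1 gives $cn/\varepsilon\le t^5e^{Ct}\le e^{(C+5)t}$, so $t=\Omega(\log(n/\varepsilon))$. ∎

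**Exact representation.** For the filters of [1], the failure of exact representation is not confined to close atoms.

**Corollary 2.** *Let $p\notin\mathcal N$ be a polynomial and let $n>\max\{L,6\}$. No depth-$L$ spherical network with polynomial radial functions and finitely many harmonics agrees with $f^p$ on a nonempty open set of clouds.*

*Proof.* Both functions are real analytic on the connected set of clouds with distinct atoms. Agreement on an open set would give agreement on $\Omega_n$, contrary to Theorem 1. ∎

Taking a monomial $p\notin\mathcal N$ of degree $D$ and $n>\max\{2D,6\}$ disproves part 1 of [1, Theorem 2] for reflection-invariant targets, for every choice of width $K(D)$.

**Separated atoms.** The approximation bound also extends to separated clouds if the resolution of the filters is limited.

**Proposition 1.** *Let $p\notin\mathcal N$ be a polynomial. There are $c,C>0$ with the following property. Let $6\le L\le n/20$, $B\ge1$ and $0<\delta\le cn^{-1/3}$. Every network in $\mathcal S_L$ with polynomial filters of degree at most $B$ in $x$ has error at least*
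$$c\,n^6L^{-10}\exp\big(-CL^2/n-CLB\,\delta n^{1/3}\big)$$
*on some cloud in $\Omega_n$ whose interatomic distances are all at least $\delta$.*

The case $\delta=cn^{-1/3}$ corresponds to matter of bounded density, rescaled to the unit ball. Fixed depth and fixed filter degree leave an error of order $n^6$ there as well.

## 5 From four-body to five-body interactions

**The threshold.** We now fix the body order and ask for one depth that serves all interactions of that order.

**Theorem 3.**

1. *Every four-body interaction has $\operatorname{err}_n(p,\mathcal S_3)=0$ for all $n$. If $p$ is a polynomial, one three-layer network equals $f^p$ for all $n$.*
2. *For every $L\ge4$ there is a polynomial five-body interaction with $\operatorname{err}_n(p,\mathcal T_L)>0$ for all $n>L$. Every five-body interaction outside a meagre set has this property for all $L\ge4$ at once.*

Together with Theorem 2, this places the least depth that approximates all five-body interactions on $n\ge5$ atoms between $n$ and $n+25$. TFNs need at most four layers.

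**Pointwise products.** Part 2 covers trees and hence a larger model. Suppose that each layer may also multiply up to $\nu\ge2$ features of the same atom in the same direction. After $t$ layers the output is a sum of tree terms with at most $\nu+\dots+\nu^t\le2\nu^t$ edges. Approximating all five-body interactions then still requires $t\ge\log_\nu(n/2)$.

**Limitations.** Our lower bounds do not cover general nonlinear updates, nonlinear readouts, or the convolution between directions in [1, Eq. (6)]. They therefore say nothing against the empirical results of GemNet. The proof gives no useful bound on the degree of the monomial in Theorem 1, and Theorem 2 does not bound width or bandwidth. We leave open whether a single *polynomial* of body order five or six needs growing depth. We also leave open the optimal depth for error $\eta n^6$ with fixed $\eta$.

## 6 Conclusion

Replacing $\mathrm{SO}(3)$ representations by pointwise products on the sphere has a cost even for reflection-invariant predictions. Bounded depth is universal up to four-body interactions and no further. For a fixed interaction, the worst-case depth for absolute error $\varepsilon$ in the unit ball is of order $\min\{n,\sqrt{n\log(n/\varepsilon)}\}$. A guarantee of the kind stated in [1] thus requires an operation beyond the spherical layer and linear pooling.

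## A Networks on clustered clouds

Let $x=(x_0,\dots,x_k)$ be distinct *sites* in the open unit ball, with $x_0=0$. Call $m\in\mathbb N_0^{k+1}$ *admissible* if $m_0\ge1$ and $\sum_im_i=n$. For an $N$-body interaction put
$$P(m;x)=\sum_{i_1,\dots,i_{N-1}=0}^k m_{i_1}\cdots m_{i_{N-1}}\,p(x_{i_1},\dots,x_{i_{N-1}}).$$

**Lemma A.** *Let $g\in\mathcal T_L$ approximate $f^p$ within $\varepsilon$ on $\Omega_n$. There is a polynomial $Q(m;x)=\sum_{|\alpha|\le L}m^\alpha Q_\alpha(x)$ in $m$ such that*
$$|P(m;x)-Q(m;x)|\le\varepsilon\tag{4}$$
*for all $x$ and all admissible $m$. Each $Q_\alpha$ is a linear combination, with constant coefficients, of functions $\Phi_{T,\kappa}(x)$ that are rooted at site $0$ and visit each site $i$ at most $\alpha_i$ times. If $g\in\mathcal S_L$, all these trees are paths rooted at one end.*

*Proof.* For $u\in S^2$ and $t>0$, place atoms at $x_i+tju$ for $0\le j<m_i$. Evaluate the network at the atom with $i=j=0$. For small $t$ the cloud lies in $\Omega_n$ for all $u$. Let $Q$ be the limit of the output as $t\downarrow0$, averaged over $u$. The target converges to $P$, so (4) follows once we have computed $Q$.

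Consider one tree term. An assignment of atoms to vertices determines a site for each vertex. Call an edge *internal* if its endpoints have the same site. The filter of an internal edge converges to $\varphi_e(0,\pm u\cdot r)$, where the sign records the order of the two atoms in their cluster. Every other filter converges to its value at the difference of the two sites. The convergence is uniform in $u$ and $r$.

Group the assignments by their sites and signs. In each group, the average over $u$ of the product of the internal filters is independent of $r$. Each assignment in the group thus contributes the same constant multiple of $\Phi_{T',\kappa'}(x)$, where $T'$ is obtained by contracting the internal edges. Contracting a path gives a path.

The size of a group is a product over the components formed by the internal edges. For a component with $s$ vertices at site $i$ that does not contain the root, we count maps into an ordered set of size $m_i$ subject to prescribed strict inequalities. Sorting these maps by the size of their image gives
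$$\sum_{d=1}^s c_d\binom{m_i}{d},$$
with $c_d$ independent of $m_i$. This polynomial has degree at most $s$ and is divisible by $m_i$. The root is the first atom of its cluster, so a root component with $s$ further vertices gives $\sum_{d=0}^sc_d\binom{m_0-1}{d}$.

The size of the group is therefore a polynomial of degree at most $L$. It is divisible by $\prod_im_i^{v_i}$, where $v_i$ is the number of visits of $(T',\kappa')$ to $i$. Expanding in monomials proves the lemma. ∎

We will also use the standard interpolation property of a lattice simplex. Every function on $\{m\in\mathbb N_0^k:\sum_i m_i\le d\}$ is the restriction of exactly one polynomial of degree at most $d$. The admissible $m$ form such a simplex with $d=n-1$. Consequently:

**(I)** Every linear functional on the polynomials of degree at most $n-1$ on the hyperplane $\sum_im_i=n$ is a linear combination of evaluations at admissible points.

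## B Proof of Theorem 1

**Shapes of seven points.** Put $x_0=0$, restrict $x_1$ to the first coordinate axis and $x_2$ to the plane of the first two axes, and leave $x_3,\dots,x_6$ free. This gives coordinates $z\in\mathbb R^{15}$. Let $U$ be the open set on which the seven points are distinct, have norm less than $1/2$, and $x_1,x_2,x_3$ are linearly independent.

**Lemma B.** *There is a nonzero linear differential operator $\mathcal D$ on $\mathbb R^{15}$ with polynomial coefficients such that*
$$\int\Phi_{T,\kappa}\ \mathcal D^*\psi\,dz=0\qquad\text{for all }\psi\in C_c^\infty(U),$$
*whenever the edges of $T$ are mapped to at most eight different unordered pairs of sites. Here $\mathcal D^*$ is the formal transpose.*

*Proof.* For each graph $\Gamma$ on $\{0,\dots,6\}$ with eight edges, define
$$E_\Gamma=\exp\Big(\Big|\sum_{i=1}^6\xi_ix_i\Big|^2+\sum_{ij\in\Gamma}w_{ij}d_{ij}\Big).$$
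This function has 14 parameters $(\xi,w)$. We have $\partial_z^\beta E_\Gamma=q_{\beta,\Gamma}E_\Gamma$, where $q_{\beta,\Gamma}$ is a polynomial in $(z,\xi,w)$ of degree at most $2|\beta|$ in $(\xi,w)$.

There are $\binom{s+15}{15}$ tuples $(q_{\beta,\Gamma})_\Gamma$ with $|\beta|\le s$. Over the field $\mathbb R(z)$ they lie in a space of dimension at most $\binom{21}{8}(2s+1)^{14}$. For large $s$ they are linearly dependent. Clearing denominators gives a nonzero operator $\mathcal D=\sum_\beta c_\beta(z)\partial^\beta$ that annihilates every $E_\Gamma$ for all $(\xi,w)$. By Taylor expansion in the parameters, it annihilates all functions
$$\Big|\sum_i\xi_ix_i\Big|^{2l}\prod_{ij\in\Gamma}d_{ij}^{k_{ij}}.\tag{5}$$

For polynomial filters, the integrand of (3) is a polynomial in the heights $x_i\cdot r$ and in the $d_{ij}$ of one graph $\Gamma$. Polynomials in the heights are spanned by the powers $(\sum_i\xi_ix_i\cdot r)^l$. The integral of such a power is zero for odd $l$ and $|\sum_i\xi_ix_i|^l/(l+1)$ for even $l$. Thus $\Phi_{T,\kappa}$ is a combination of the functions (5), and integration by parts proves the claim.

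On the support of $\psi$ the distances are bounded away from zero. There every filter is a uniform limit of polynomial filters, which gives the general case. ∎

**The subspace $\mathcal N$.** Take $k=6$ in App. A and substitute $m_6=n-m_0-\dots-m_5$. Then $P$ is the integral of $p$ against the sixth tensor power of
$$n\delta_{x_6}+\sum_{i=0}^5m_i(\delta_{x_i}-\delta_{x_6}).$$
The coefficient of the monomial $m_1m_2m_3m_4m_5$ is therefore $n\,\Lambda p(z)$. Here $\Lambda p$ is a signed sum, independent of $n$, of values of $p$ at tuples from $\{x_1,\dots,x_6\}$. If $p$ is symmetric and vanishes whenever two arguments coincide, then $\Lambda p=6!\,p$. Define the closed subspace
$$\mathcal N=\Big\{p:\ \int\Lambda p\ \mathcal D^*\psi\,dz=0\ \text{ for all }\psi\in C_c^\infty(U)\Big\}.$$

To prove $p_*\notin\mathcal N$, it suffices to show that the analytic function $\mathcal Dp_*$ is not identically zero. Put $t_{ij}=e^{-d_{ij}}$. Then $\mathcal Dp_*=e^{-\sum t_{ij}}R(z,t)$ for a polynomial $R$. If $\mathcal D$ has order $s$ and principal symbol $\sigma_{\mathcal D}$, the part of $R$ of degree $s$ in $t$ is
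$$\Big(\prod_{i<j}d_{ij}\Big)\ \sigma_{\mathcal D}\Big(z,\sum_{i<j}t_{ij}\nabla d_{ij}\Big).$$

The gradients $\nabla d_{ij}$ span $\mathbb R^{15}$ on $U$. Indeed, a velocity that preserves all distances to first order preserves all inner products. It acts on the basis $x_1,x_2,x_3$ by a skew matrix, and hence on the other points by the same matrix. The restrictions on $x_1$ and $x_2$ force this matrix to vanish. It follows that $R\ne0$.

The $d_{ij}$ are linearly independent quadratic forms, so distinct monomials in $t$ are exponentials of distinct quadratic forms. Comparing growth along a generic ray shows that these are linearly independent over $\mathbb R[z]$. Hence $\mathcal Dp_*\not\equiv0$.

Thus $\mathcal N$ is proper. Since the monomials in the $d_{ij}$ span a dense subspace, one of them lies outside $\mathcal N$.

**An incorrect coefficient.** Fix $p\notin\mathcal N$ and $\omega=\mathcal D^*\psi$ with $\lambda=\int\Lambda p\,\omega\,dz\ne0$. Let $g\in\mathcal S_L$ have error at most $\varepsilon$, and take $Q$ from Lemma A.

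After the substitution for $m_6$, a monomial $m^\alpha$ contributes to the coefficient of $m_1\cdots m_5$ only if $\alpha_0=0$ and $\alpha_1,\dots,\alpha_5\le1$. The corresponding walks never return to site $0$, and they visit each of the sites $1,\dots,5$ at most once. Consider the simple graph of the pairs used by such a walk. Site $0$ has degree at most $1$, sites $1,\dots,5$ have degree at most $2$, and site $6$ has degree at most $6$. The degrees sum to at most $17$, so there are at most eight edges.

By Lemma B these terms integrate to zero against $\omega$. The polynomial
$$E(m_0,\dots,m_5)=\int(P-Q)\,\omega\,dz$$
therefore has degree at most $\max\{L,6\}$ and satisfies
$$\partial_{m_1}\cdots\partial_{m_5}E(0)=n\lambda,\qquad |E(m)|\le\varepsilon\|\omega\|_1\ \text{ for admissible }m.\tag{6}$$

If $n>\max\{L,6\}$, property (I) and (6) bound $\varepsilon$ below by a positive number that does not depend on $g$. This proves part 1.

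**The quantitative bound.** Coppersmith and Rivlin [18] proved that there are absolute constants $a,b$ with the following property. A polynomial of degree at most $L\le M'/2$ that is bounded by $1$ in absolute value on $\{0,\dots,M'\}$ is bounded by $ae^{bL^2/M'}$ on $[0,M']$.

Let $q$ have degree at most $L\le(M-1)/2$, with $|q|\le1$ on $\{1,\dots,M\}$. The cited result bounds $q$ on $[1,M]$. By the extremal property of the Chebyshev polynomial $\mathrm{Ch}_L$, extending the bound to $[0,M]$ costs a factor of at most
$$\mathrm{Ch}_L\big(1+\tfrac2{M-1}\big)\le e^{2L/\sqrt{M-1}}\le e^{1+L^2/(M-1)}.$$
With Markov's inequality on $[0,M]$ we obtain, for an absolute constant $C$,
$$|q(0)|\le Ce^{CL^2/M},\qquad|q'(0)|\le C\frac{L^2}{M}e^{CL^2/M}.\tag{7}$$

Now let $6\le L\le n/20$ and $M=\lfloor n/6\rfloor$. Then $L\le(M-1)/2$, and every point of $\{1,\dots,M\}^6$ is admissible. Apply the first bound in (7) to $E$ in the variable $m_0$, and then the second in each of $m_1,\dots,m_5$. By (6),
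$$n|\lambda|\le C'\varepsilon\|\omega\|_1\,(L^2/n)^5e^{C'L^2/n}.$$
This proves part 2. ∎

## C Proof of Theorem 2

**Bounded kernels.** For a walk $b_0=a,b_1,\dots,b_L$, put $h_t=x_{b_ta}\cdot r$ and $d_t=|x_{b_tb_{t-1}}|^2$. For a kernel $K$, define
$$g^K_a(X)=\sum_{b_1,\dots,b_L=1}^n\int_{S^2}K(h_1,\dots,h_L,d_1,\dots,d_L)\,dr.\tag{8}$$
If $K$ is a polynomial, we can expand it in the variables $h_t-h_{t-1}$ and $d_t$. This writes $g^K$ as a member of $\mathcal S_L$ with polynomial filters, the steps with $b_t=b_{t-1}$ being supplied by $\theta$. Since $n$ is fixed, a shorter kernel can be padded with steps of constant weight $1/n$.

**Lemma C.** *Let $K$ be bounded and Borel measurable, and suppose that $|f^p-g^K|\le\varepsilon$ on all clouds in the closed unit ball, coincident atoms included. Then the uniform distance on this set from $f^p$ to the functions (8) with polynomial kernels is at most $\varepsilon$.*

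*Proof.* By permutation equivariance we may fix $a=1$. By the Hahn–Banach and Riesz theorems, the distance is the supremum of $\int f^p\,d\mu$ over signed measures $\mu$ of total variation at most $1$ that annihilate (8) for all polynomial kernels.

Take such a $\mu$. Push $\mu\otimes dr$ forward under $(h,d)$ and sum over the walks. The resulting measure has compact support and annihilates all polynomials, so it is zero. Thus $\int g^K\,d\mu=0$ for the given $K$ as well, and $\int f^p\,d\mu\le\varepsilon$. ∎

**Revisiting positions.** Let $k=N-1$. Choose a closed walk $w_0=0,w_1,\dots,w_\ell$ in the complete graph on $\{0,\dots,k\}$ that traverses each edge once in each direction. It has length $\ell=N(N-1)$ and enters each vertex $k$ times.

For all $r$ outside finitely many great circles, two atoms have equal heights exactly when they have equal positions. The factor
$$\prod_{s<t:\ w_s=w_t}\mathbf 1[h_s=h_t],\qquad h_0=0,$$
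therefore restricts (8) to walks whose positions are $y_{w_0},\dots,y_{w_\ell}$ for some occupied positions $y_0=x_a,y_1,\dots,y_k$. These positions need not be distinct.

The $d_t$ include all squared distances between the $y_i$. By $\mathrm O(3)$-invariance, $p(y_1-y_0,\dots,y_k-y_0)$ is a continuous function of these distances on their compact range. We extend this function by zero and include it as a second factor of the kernel.

Let $m_i$ be the number of atoms at $y_i$. An additional step whose height is required to equal that of $y_i$ multiplies the summand by $m_i$. For any polynomial $R$, a bounded Borel kernel of length $\ell+\deg R$ thus computes
$$\sum_{y_1,\dots,y_k}R(m_0,\dots,m_k)\Big(\prod_{i=0}^km_i^k\Big)\,p(y_1-y_0,\dots,y_k-y_0).\tag{9}$$
The polynomial may depend on the pattern of equalities among the $y_i$, because the heights determine this pattern. Expression (9) equals $f^p_a$ if $R$ takes the values of
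$$R_0=m_0^{-k}\prod_{i=1}^km_i^{1-k}.$$

**Exact correction.** For a fixed equality pattern, $R_0$ is a function of the multiplicities of the distinct positions. These sum to at most $n$, so $R_0$ is interpolated by a polynomial of degree at most $n$. Lemma C gives part 1.

**Approximate correction.** We use the construction of [17, 19]. For $1\le j\le s\le n$, set
$$e_j=\lceil\sqrt{n/j}\,\rceil,\qquad \gamma_j=\frac{1-\cos(\pi/2e_j)}{j}\le\frac2n,\qquad e_0=\lceil\sqrt{ns}\,\rceil,$$
and define
$$v(m)=1-\frac{\mathrm{Ch}_{e_0}(1+(s-m)/n)}{\mathrm{Ch}_{e_0}(1+s/n)}\prod_{j=1}^s\mathrm{Ch}_{e_j}(1-\gamma_jm).$$
Then $\deg v\le5\sqrt{ns}$, $v(0)=0$, and $v(m)=1$ for $m=1,\dots,s$. For $s<m\le n$, every factor in the numerator has absolute value at most $1$. The denominator is at least $\frac12(1+\sqrt{s/n})^{e_0}\ge2^{s-1}$. Hence $|v(m)-1|\le2^{1-s}$ on $\{1,\dots,n\}$.

The function $R_0$ is a product of $k^2$ factors of the form $1/m_i$. Replace each of them by the polynomial $v(m_i)/m_i$. The resulting $R$ has degree at most $5k^2\sqrt{ns}$, and $|R/R_0-1|\le2^{k^2+1-s}$. So (9) differs from $f^p_a$ by at most
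$$2^{k^2+1-s}\,n^k\max_{|x_1|,\dots,|x_k|\le2}|p|.$$
A choice $s=O(\log(n/\varepsilon))$ makes this at most $\varepsilon/2$, and Lemma C applies. If this $s$ exceeds $n$, then $n+N^2=O(\sqrt{n\log(n/\varepsilon)})$ and we use part 1. ∎

## D Proof of Proposition 1

Take $\omega$ from App. B. Choose $0<\rho\le1/2$ such that the sites are at least $3\rho$ apart on the support of $\omega$. A cubic grid provides offsets $o_1,\dots,o_n$ of norm at most $\rho$ and with mutual distances at least $\rho n^{-1/3}$. Put $\sigma=\delta n^{1/3}/\rho$. We may assume $\sigma\le1/2$ by the choice of $c$.

Given admissible $m$, assign $m_i$ atoms to site $i$, and displace atom $j$ from its site by $so_j$. For $\sigma\le|s|\le1$ the cloud lies in the unit ball and is $\delta$-separated. The signed error at an atom of site $0$ is a polynomial $q(s)$ of degree at most $d=\max\{LB,\deg p\}$. Polynomial filters are continuous at zero, so $q(0)=P(m;x)-Q(m;x)$.

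Suppose that the error is at most $\varepsilon$ on all $\delta$-separated clouds. The even part of $q$ is a polynomial in $s^2$ of degree at most $d/2$, bounded by $\varepsilon$ for $s^2\in[\sigma^2,1]$. The extremal property of Chebyshev polynomials gives
$$|q(0)|\le\varepsilon\Big(\frac{1+\sigma}{1-\sigma}\Big)^{d/2}\le\varepsilon e^{2\sigma d}.$$
Thus (4) holds on the support of $\omega$ with $\varepsilon e^{2\sigma d}$ in place of $\varepsilon$. The remainder of App. B gives the stated bound. ∎

## E Proof of Theorem 3

**Four bodies.** A polynomial four-body interaction is a polynomial in the Gram matrix $G$ of the steps $y_1=x_{b_1a}$, $y_2=x_{b_2b_1}$, $y_3=x_{b_3b_2}$. As in Lemma B, integrating polynomial kernels of length three gives all functions $(\xi^{\mathsf T}G\xi)^l\prod_iG_{ii}^{k_i}$. Their span contains $\operatorname{tr}(WG)^s$ for every $s$ and every $W=\xi\xi^{\mathsf T}+\operatorname{diag}(w)$.

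Every symmetric $3\times3$ matrix with positive off-diagonal entries has this form: take $\xi_1=\sqrt{W_{12}W_{13}/W_{23}}$, and cyclically. The $s$-th powers of an open set of linear forms span all forms of degree $s$. So every polynomial interaction is represented, with a kernel independent of $n$. Continuous interactions follow by density. This proves part 1.

**An operator for each tree.** Fix $L\ge4$. Put $x_0=0$ and use the coordinates $(x_1,\dots,x_L)\in\mathbb R^{3L}$. Let $T$ be a spanning tree on $\{0,\dots,L\}$, rooted at $0$, and let $y_j$ be the vector from the parent of $j$ to $x_j$. The $y_j$ are linear coordinates. Define
$$J_j=y_j\times\nabla_{y_j},\qquad V_T=J_2\cdot(J_3\times J_4).$$
For a polynomial filter, $J_jF(y_j,r)$ is a multiple of $y_j\times r$. Three vectors orthogonal to $r$ have zero triple product. So $V_T$ annihilates every function $\Phi_{T,\mathrm{id}}$ with polynomial filters.

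The principal symbol of $V_T$ at the covector $\eta=(\eta_1,\dots,\eta_L)$ is
$$\tau_T=\det(y_2\times\pi_2,\ y_3\times\pi_3,\ y_4\times\pi_4),$$
where $\pi_j$ is the sum of the $\eta_i$ over the subtree rooted at $j$.

**A common covector.** Choose a configuration $x^\circ$ in which the norms are distinct, $x_1^\circ,x_2^\circ,x_3^\circ$ are linearly independent, and the difference vectors of distinct pairs are never parallel. Consider the linear space
$$Z=\Big\{\eta:\ \eta_i=0\text{ for }i>4,\quad\sum_{i=1}^4x^\circ_i\times\eta_i=0\Big\}.$$
We claim that no $\tau_T(x^\circ,\cdot)$ vanishes identically on $Z$.

For $1\le j\le4$, let $j'$ be the nearest proper ancestor of $j$ in $\{0,\dots,4\}$, and put $v_j=x^\circ_j-x^\circ_{j'}$. The vectors $\pi_1,\dots,\pi_4$ are linear coordinates on the covectors supported on $\{1,\dots,4\}$. In these coordinates, $Z$ is given by $\sum_{j=1}^4v_j\times\pi_j=0$. This equation can be solved for $\pi_1$ exactly when
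$$\sum_{j=2}^4(v_1\times v_j)\cdot\pi_j=0.\tag{10}$$

The form $\tau_T$ is trilinear in $(\pi_2,\pi_3,\pi_4)$. It is nonzero because the planes $y_2^\perp,y_3^\perp,y_4^\perp$ are not all equal. If it vanished on the hyperplane (10), the linear form in (10) would divide it. But every factor of a trilinear form is homogeneous in each of the three vectors separately, so a linear factor involves only one of them. The form in (10) involves all three, since $v_1\times v_j\neq0$. This proves the claim.

There are finitely many trees. We can therefore fix $\eta\in Z$ with $\tau_T(x^\circ,\eta)\ne0$ for all $T$.

**One operator for all trees.** Let $A$ be the algebra of differential operators on $\mathbb R^{3L}$ with complex polynomial coefficients, filtered by order. We use the following facts on the characteristic varieties of finitely generated left $A$-modules [21, Sec. 2.2 and App. D]:

- For a left ideal $I$, the variety of $A/I$ is the common zero set of the principal symbols of the elements of $I$.
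- The variety of a submodule is contained in that of the module.
- The variety of a finite direct sum is the union of the varieties of the summands.

Take $I=\bigcap_TAV_T$. Then $A/I$ embeds in $\bigoplus_TA/AV_T$, whose variety does not contain $(x^\circ,\eta)$. Hence there is $\mathcal E\in I$, say of order $s$, with $\sigma_{\mathcal E}(x^\circ,\eta)\ne0$. This operator is a left multiple of every $V_T$. It therefore annihilates all functions $\Phi_{T,\mathrm{id}}$ with polynomial filters.

**The interaction.** As in App. B, the differentials at $x^\circ$ of the inner products $x_i\cdot x_j$, $1\le i,j\le4$, have the infinitesimal rotations as their common kernel in $\mathbb R^{12}$. They therefore span $Z$. So there is an invariant polynomial $S(x_1,\dots,x_4)$ with $S(x^\circ)=0$ and $dS(x^\circ)=\eta$. Put
$$p=S^s\prod_{j=1}^4\ \prod_{\substack{1\le i\le L\\ i\ne j}}\big(|x_j|^2-|x_i^\circ|^2\big)^{s+1},\qquad
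G_p(x)=\sum_{\substack{1\le i_1,\dots,i_4\le L\\ \text{distinct}}}p(x_{i_1},\dots,x_{i_4}).$$
Every summand other than the one indexed by $(1,2,3,4)$ vanishes at $x^\circ$ to order at least $s+1$. Hence $\mathcal EG_p(x^\circ)$ is a nonzero multiple of $s!\,\sigma_{\mathcal E}(x^\circ,\eta)$, and $\mathcal EG_p$ is a nonzero polynomial.

Choose a test function $\psi$, supported on configurations of distinct sites in the open unit ball, with $\int\psi\,\mathcal EG_p\,dx\ne0$. Put $\omega=\mathcal E^*\psi$. Then $\int G_p\,\omega\,dx\neq0$. On the other hand, $\omega$ annihilates every $\Phi_{T,\mathrm{id}}$, first for polynomial filters and then, by uniform approximation, for all filters.

**The error.** Let $n>L$, and let $g\in\mathcal T_L$ have error at most $\varepsilon$. Apply Lemma A with $k=L$. A polynomial of degree at most $L$ on the hyperplane $\sum_im_i=n$ has a unique homogeneous extension of degree $L$, obtained by multiplying its terms by powers of $\sum_im_i/n$. Let $\chi$ extract the coefficient of $m_1\cdots m_L$ from this extension. By (I) and (4),
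$$|\chi(P)-\chi(Q)|\le C_{n,L}\,\varepsilon.$$

We have $\chi(P)=(L-4)!\,n^{4-L}G_p$. Only the $Q_\alpha$ with $\alpha_0=0$ and all $\alpha_i\le1$ contribute to $\chi(Q)$. Their trees are mapped injectively to the sites, and they extend to spanning trees by adding edges with filter $1$. Thus $\int\chi(Q)\,\omega\,dx=0$, and
$$\varepsilon\ \ge\ \frac{(L-4)!\,n^{4-L}}{C_{n,L}\|\omega\|_1}\,\Big|\int G_p\,\omega\,dx\Big|\ >0.$$

Neither $p$ nor $\omega$ depends on $n$. Moreover, the last bound applies to every continuous five-body interaction outside the proper closed subspace $\{p:\int G_p\,\omega\,dx=0\}$. The union of these subspaces over $L\ge4$ is meagre. This proves part 2. ∎
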